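# The Price of Hard Labels in Retraining: State Evolution without Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Javanmard, Das, Epasto and Mirrokni used approximate message passing (AMP) to find the best soft labels on which to retrain a linear classifier under label noise. Their analysis needs a Lipschitz aggregator and a bounded number of rounds, so it does not reach the hard-label rules that the soft labels replace. We prove that state evolution remains valid for such rules, uniformly over any $o(n)$ rounds, where $n$ is the sample size. Earlier long-horizon guarantees for nonlinear AMP rely on a contracting iteration. Here the iteration does not converge: the test error settles, but a constant fraction of the labels changes in every round. We then determine what soft labels are worth. In a balanced Gaussian mixture, the optimal aggregator saves at most a factor $\pi/2$ in sample size over the best $\pm1$-valued rule, and at most a factor $\pi$ over consensus-based retraining. Both constants are sharp. In a generalized linear model with a monotone link, no $\pm1$-valued rule improves on the initial model.

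## 1 Introduction

A classifier fitted to noisy labels can often be improved by relabeling the training set with its own predictions and fitting again. The simplest rules use hard labels [2]. *Full retraining* adopts the predicted labels, and *consensus-based retraining* keeps the samples whose predicted and given labels agree. Javanmard, Das, Epasto and Mirrokni [1] cast retraining as an AMP iteration and derived the optimal *aggregator* of prediction and given label, which outputs soft labels.

Their theorems exclude both hard-label rules, for which even the Onsager correction is undefined. They study these rules through smooth surrogates, fixing the number of rounds and sharpening the surrogate only after $n\to\infty$. This leaves a question:

> *What does hard-label retraining do in the long run, and how much can optimal retraining gain over it?*

We use the two models of [1], a Gaussian mixture model (GMM) and a generalized linear model (GLM). There are $n$ samples in dimension $d$, with $d/n\to\alpha$, and each label is flipped with probability $p\in(0,\frac12)$. Our **main contributions** are as follows.

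**(a)** We prove state evolution for discontinuous aggregators, *uniformly over $o(n)$ rounds* (Theorem 3.1). In the balanced GMM this covers full and consensus-based retraining for all parameter values. The labels do not stabilize, and we find the exact rate at which they change (Corollary 3.2). To our knowledge, this is the first state evolution theorem for polynomially many iterations of a nonlinear AMP algorithm that amplifies small perturbations.

**(b)** In the balanced GMM, we prove a lower bound on the error of all $\pm1$-valued aggregators and identify the rule that attains it. With $\frac{\pi}{2}n$ samples, this rule is at least as accurate in every round as optimal retraining with $n$ samples. Consensus-based retraining does the same with $\pi n$ samples. *Neither constant can be reduced* (Theorem 4.1).

**(c)** Averaging the hard-label models recovers part of the loss, but never all of it (Proposition 4.2). In the GLM, the price of $\pm1$ labels is unbounded (Proposition 5.1).

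## 2 Related Work

(*i*) **Hard and soft labels.** Das et al. [2] analyze full retraining without Onsager terms. Takanami et al. [3] compare hard and soft self-distillation by the replica method. The scalar recursions for full and consensus-based retraining appear in [1, Appendix E] as iterated limits, and the condition $\gamma^4/\alpha\ge\pi/2$ appears in [1, Proposition 3.3]. The factor $2/\pi$ for hard decisions at vanishing signal-to-noise ratio is classical [4]. We show that it is the worst case over all signal strengths, noise rates and rounds.

(*ii*) **AMP over many iterations.** State evolution for a fixed number of iterations goes back to [5, 6], and discontinuous nonlinearities can be handled in that regime [7]. Bolthausen [5] showed that the correlation map of the limiting process decides whether the iterates converge. Our Lemma A.1 follows his analysis.

Rush and Venkataramanan [8] reach $o(\log n/\log\log n)$ iterations for Lipschitz nonlinearities. Li and Wei [9] and Li, Fan and Wei [10] reach $n/\mathrm{polylog}(n)$ iterations in spiked models, and Jones and Pesenti [11] reach polynomially many for a linear iteration. From [9] we borrow the decomposition of an iterate into a Gaussian part and a residual in the span of past iterates, and the use of uniform concentration. The residual bound in [9] is multiplied at each step by at least the root mean square derivative of the nonlinearity. For hard labels that factor is infinite.

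(*iii*) **Optimality of AMP.** Bayes AMP is optimal among first-order methods [12, 13] and, at stable fixed points, among polynomials of degree $o(n)$ in the setting of [14]. Such results show that other methods are no better than AMP. They do not bound how much worse a hard-label method is.

**Notation.** For $\mathbf a,\mathbf b\in\mathbb R^n$ we write $\langle\mathbf a,\mathbf b\rangle=\mathbf a^{\mathsf T}\mathbf b/n$ and $\|\mathbf a\|^2=\langle\mathbf a,\mathbf a\rangle$. The Euclidean norm is $|\cdot|$. The variable $G$ is standard normal and independent of everything else, with density $\varphi$ and distribution function $\Phi$. The smoothing of an aggregator $g$ is $g^{[s]}(y,\hat y)=\mathbb E\,g(y+\sqrt s\,G,\hat y)$. Aggregators act entrywise and are differentiated in their first argument.

## 3 Retraining with Discontinuous Aggregators

**Data model.** Let $\mathbf u\in\mathbb R^d$ be a unit vector. The rows of $\mathbf X$ are $\mathbf x_i=z_i\mathbf u+\mathbf x_i^\perp$. The pairs $(z_i,\hat y_i)$ are i.i.d. copies of $(Z,\hat Y)$, and the $\mathbf x_i^\perp$ are independent standard Gaussian vectors in $\mathbf u^\perp$. The given label $\hat Y$ is the true label $Y\in\{\pm1\}$, flipped independently with probability $p$. Up to scaling, the two models of [1] are:

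- **GMM:** $Z=\gamma Y+G$, with $\gamma>0$.
- **GLM:** $Z\sim\mathsf N(0,1)$ and $\mathbb P(Y=1\mid Z)=h(Z)$.

The test error of a model $\boldsymbol\theta$ is a continuous function of its angle with $\mathbf u$. We write $\eta(\boldsymbol\theta)$ for the cotangent of that angle.

### 3.1 Retraining Framework

A *scheme* is a sequence of aggregators $(g_t)_{t\ge1}$. Starting from $\boldsymbol\theta^0=\mathbf 0$, $C_0=0$ and $\mathbf g^0=\hat{\mathbf y}$, the iteration of [1] is

$$
\boldsymbol\theta^{t+1}=\frac{\mathbf X^{\mathsf T}\mathbf g^t}{\sqrt n}-C_t\boldsymbol\theta^t,\qquad
\mathbf y^{t+1}=\frac{\mathbf X\boldsymbol\theta^{t+1}}{\sqrt n}-\frac dn\,\mathbf g^t,\qquad
\mathbf g^{t+1}=g_{t+1}(\mathbf y^{t+1},\hat{\mathbf y}).
$$

Since $g_t$ may jump, we compute the Onsager coefficient with a small bandwidth $\omega$:

$$
C_t=\frac1n\sum_{i=1}^n\big(g_t^{[\omega^2]}\big)'(y_i^t,\hat y_i).
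$$

Only this scalar is smoothed. The training labels $\mathbf g^t$ stay exactly hard.

**State evolution.** For $\tau>0$ and $\Gamma=g(aZ+\tau G,\hat Y)$, define

$$
\Psi_g(a,\tau)=\Big(\mathbb E[Z\Gamma]-\frac a\tau\,\mathbb E[G\Gamma],\ \sqrt{\alpha\,\mathbb E\Gamma^2}\Big).
$$

Set $(a_1,\tau_1)=(\mathbb E[Z\hat Y],\sqrt\alpha)$, $(a_{t+1},\tau_{t+1})=\Psi_{g_t}(a_t,\tau_t)$ and $\eta_t=a_t/\tau_t$. This is the recursion of [1] in different coordinates.

To compare rounds, let $(W_t)_{t\ge1}$ be the centered Gaussian process, independent of $(Y,Z,\hat Y)$, with covariance

$$
K_{s+1,t+1}=\alpha\,\mathbb E[\Gamma_s\Gamma_t],\qquad\Gamma_0=\hat Y,\quad\Gamma_t=g_t(a_tZ+W_t,\hat Y).\tag{1}
$$

In particular, $K_{tt}=\tau_t^2$.

### 3.2 Analysis over Many Rounds

Let $T=T(n)$ be the number of rounds.

**Assumption 1.**

- We have $d/n\to\alpha\in(0,\infty)$, $\omega\to0$ and $T+\log n=o(n\omega^4)$.
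- The functions $g_t(\cdot,\pm1)$ are uniformly bounded and have uniformly bounded total variation. For each $t$, at least one of the two is not almost everywhere constant.

Every $T=o(n)$ is allowed, for example with $\omega=((T+\log n)/n)^{1/5}$.

**Assumption 2.**

- The $g_t$ converge almost everywhere to an aggregator $g$.
- The pairs $(a_t,\tau_t)$ converge to $(a,\tau)$ with $\tau>0$. The iterates of $\Psi_g$ converge to $(a,\tau)$ uniformly on a neighborhood of this point.
- The function $f$ below satisfies $f'(1^-)>1$.

For standard normals $G_1,G_2$ with correlation $c$, independent of $(Z,\hat Y)$, put

$$
f(c)=\frac{\mathbb E[g(aZ+\tau G_1,\hat Y)\,g(aZ+\tau G_2,\hat Y)]}{\mathbb E[g(aZ+\tau G_1,\hat Y)^2]}.\tag{2}
$$

A Hermite expansion shows that $f$ is a probability generating function. If $f'(1^-)<\infty$, then $g(\cdot,\pm1)$ have locally square-integrable weak derivatives. Hence *the last condition holds whenever $g$ has a jump*.

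Under that condition, convexity shows that $f$ has a unique fixed point $c_*\in[0,1)$. It also gives $f'(c_*)<1$, and $f(c)<c$ on $(c_*,1)$. Our main theorem is proved in Appendix A.

**Theorem 3.1.** *Under Assumptions 1 and 2, in probability,*

$$
\max_{1\le s,t\le T}\left\{\Big|\frac{\mathbf u^{\mathsf T}\boldsymbol\theta^t}{\sqrt n}-a_t\Big|+\Big|\frac{(\boldsymbol\theta^s)^{\mathsf T}\boldsymbol\theta^t}{n}-a_sa_t-K_{st}\Big|+\big|\alpha\langle\mathbf g^{s-1},\mathbf g^{t-1}\rangle-K_{st}\big|\right\}\to0.\tag{3}
$$

*Moreover, $K_{st}\to c_*\tau^2$ as $\min(s,t)\to\infty$ with $s\ne t$. For bounded $T$, Assumption 1 alone implies (3).*

The following consequences are immediate.

**Corollary 3.2.** *Under Assumptions 1 and 2, let $t_n\to\infty$ with $t_n<T$, and put $\eta_\infty=a/\tau$. The following limits hold in probability, uniformly over distinct $s,t\in[t_n,T)$.*

1. *The accuracy settles: $\eta(\boldsymbol\theta^t)\to\eta_\infty$.*
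2. *The labels keep changing: $\|\mathbf g^t-\mathbf g^s\|^2\to2(1-c_*)\tau^2/\alpha>0$. For $\pm1$ labels, any two such rounds disagree on a limiting fraction $(1-c_*)/2$ of the samples.*
3. *If $c_*>0$, the averaged model satisfies $\eta\big(\frac1T\sum_{j\le T}\boldsymbol\theta^j\big)\to\bar\eta:=\eta_\infty/\sqrt{c_*}$.*

**Discussion.** The proof uses the failure to converge. Because the labels keep changing, each round queries $\mathbf X$ in a new direction and receives fresh Gaussian noise of variance about $(1-c_*)\tau^2$. The finite-sample residual is determined before this noise is drawn, so it passes through a *smoothed* aggregator. This replaces the infinite amplification factor $\sqrt{f'(1^-)}$ by $\sqrt{f'(c_*)}<1$, outside a bounded number of early directions. On those directions, the empirical Onsager coefficient makes the error recursion strictly triangular.

## 4 Gaussian Mixture Model (GMM)

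In this section the classes are balanced. Write $\rho=1-2p$, $\lambda=\operatorname{artanh}\rho$ and $\Lambda=\gamma^4/\alpha$. A model with cotangent $\eta$ has test error $\Phi(-x)$, where $x=\gamma\eta/\sqrt{1+\eta^2}$. In state evolution, its standardized soft prediction is distributed as $xY+G$. The posterior mean of the true label is

$$
M=\mathbb E[Y\mid xY+G,\hat Y]=\tanh S,\qquad S=x(xY+G)+\lambda\hat Y .
$$

### 4.1 The Optimal Hard Aggregator and Its Price

Gaussian regression gives $a_{t+1}=\gamma\,\mathbb E[Y\Gamma_t]$. Therefore

$$
\eta_1=\frac{\gamma\rho}{\sqrt\alpha},\qquad
\eta_{t+1}=\frac{\gamma}{\sqrt\alpha}\,\frac{\mathbb E[M\Gamma_t]}{\sqrt{\mathbb E\Gamma_t^2}}.\tag{4}
$$

With $b=2\Phi(x)-1$, the four schemes below satisfy $\eta_{t+1}=H(\eta_t)$.

| Scheme | Aggregator | $\sqrt\alpha\,H(\eta)/\gamma$ |
|---|---|---|
| Optimal [1] (opt) | $M$ | $\sqrt{\mathbb EM^2}$ |
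| Most probable label (MAP) | $\operatorname{sign}M$ | $\mathbb E\lvert M\rvert$ |
| Consensus-based (CT) | $\frac12(\hat y+\operatorname{sign}y)$ | $(\rho+b)/\sqrt{2(1+\rho b)}$ |
| Full (FT) | $\operatorname{sign}y$ | $b$ |

Explicitly, the MAP aggregator is $\operatorname{sign}\big(y+\lambda\hat y\,(a_t^2+\tau_t^2)/(\gamma a_t)\big)$. Call a scheme *binary* if its aggregators take values in $\{\pm1\}$. The next theorem is proved in Appendix B.

**Theorem 4.1.** *The following hold for all $\gamma,\alpha>0$ and $p\in(0,\frac12)$.*

*(i) The MAP, CT and FT schemes satisfy Assumption 2, so Theorem 3.1 applies to them. Also, $\eta^{\rm FT}_\infty=0$ if and only if $\Lambda\le\pi/2$.*

*(ii) Every binary scheme satisfies $|\eta_t|\le\eta_t^{\rm MAP}\le\eta_\infty^{\rm MAP}<\eta_\infty^{\rm opt}$ for all $t$.*

*(iii) With the dependence on $\alpha$ made explicit, for all $t$,*

$$
\eta_t^{\rm MAP}(2\alpha/\pi)\ge\eta_t^{\rm opt}(\alpha),\qquad
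\eta_t^{\rm CT}(\alpha/\pi)\ge\eta_t^{\rm opt}(\alpha).
$$

*(iv) We have $(\eta_\infty^{\rm opt})^2\ge(\Lambda-1)/(1+\gamma^2)$, whereas*

$$
\eta_\infty^{\rm MAP}\le\frac{\eta_1}{1-\sqrt{2\Lambda/\pi}}\ \text{ if }\Lambda<\frac\pi2,\qquad
\sup_t\eta_t^{\rm CT}\le\frac{\eta_1}{1-\sqrt{\Lambda/\pi}}\ \text{ if }\Lambda<\pi .
$$

Part (iv) shows that the constants in (iii) are sharp. Given a factor $R\in[1,\pi/2)$, choose $\Lambda>1$ with $R\Lambda<\pi/2$, and let $p\to\frac12$, so that $\eta_1\to0$. The limiting error of optimal retraining with $n$ samples stays bounded away from $\frac12$. The error of every binary scheme with $Rn$ samples tends to $\frac12$, uniformly in $t$. The same argument applies to CT for any $R<\pi$.

For full retraining no finite factor suffices, by (i) and the bound $\eta^{\rm opt}_\infty\ge\eta_1>0$.

### 4.2 Averaging the Models

Since the models keep moving, their average is more accurate than any of them is in the limit. The next result, proved in Appendix C, shows how far this helps.

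**Proposition 4.2.** *If a scheme satisfies Assumptions 1 and 2 with $a>0$, then $c_*>0$ and $\eta_\infty<\bar\eta<\eta_\infty^{\rm opt}$. For full retraining with $\gamma$ fixed and $\Lambda\downarrow\pi/2$,*

$$
\eta_\infty\to0,\qquad\bar\eta^{\,2}\to\frac{\pi/2-1}{1+\gamma^2}.
$$

Thus, just above its threshold, full retraining produces models that are individually close to random guessing, while their average has error bounded away from $\frac12$.

## 5 Generalized Linear Model (GLM)

Let the link $h$ be non-decreasing, so that the test error is non-increasing in $\eta$ (see the proof of [1, Lemma 4.1]). The following is proved in Appendix D.

**Proposition 5.1.** *Every binary scheme satisfies $|\eta_t|\le\eta_1$ for all $t$. For the sign link, $\eta_1=(1-2p)\sqrt{2/(\pi\alpha)}$, whereas the scheme $g_t(y,\hat y)=\hat y\,\mathbb 1\{|y|\le\tau_t\}$ has $\liminf_t\eta_t\ge(1-2p)^2/(4\alpha)$.*

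For the sign link, the error is $\frac1\pi\operatorname{arccot}\eta$. As $\alpha\to0$, binary relabeling therefore leaves an error of order at least $\sqrt\alpha$. Discarding the samples far from the current boundary gives error $O(\alpha)$.

## 6 Conclusion

Hard-label retraining follows its state evolution for any sublinear number of rounds, although its labels do not settle. In the balanced GMM, the largest sample saving of optimal retraining is exactly $\pi/2$ over the best binary scheme and $\pi$ over consensus-based retraining.

These results have limits. They concern the Onsager-corrected iteration of [1], in which the aggregator sees only the current prediction and the given label. For schemes that violate Assumption 2, our bounds on state evolution transfer to the algorithm only for a fixed number of rounds. We do not know what happens after $n$ rounds, when no unexplored directions remain.

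# Appendix

## A Proof of Theorem 3.1

In finite-sample statements, $o(1)$ denotes a scalar or vector whose norm tends to zero in probability, *uniformly over the rounds and coefficient vectors under discussion*. In exact identities, $\alpha$ stands for $d/n$. For a matrix $\mathbf B$ with $n$ rows, $\mathbf B^*=\mathbf B^{\mathsf T}/n$. We often omit the argument $\hat{\mathbf y}$ of an aggregator.

### A.1 The limiting process

Define $f_t$ by (2) with $(g_t,a_t,\tau_t)$ in place of $(g,a,\tau)$. Let

$$
q_t=1-\operatorname{Var}(W_t\mid W_1,\dots,W_{t-1})/\tau_t^2 .
$$

**Lemma A.1.** *Under Assumption 1, $q_t<1$ for all $t$. If Assumption 2 also holds, then $\limsup_tq_t\le c_*$, and $K_{st}\to c_*\tau^2$ as $\min(s,t)\to\infty$ with $s\ne t$.*

*Proof.* By (1), $\tau_{t+1}^2q_{t+1}/\alpha$ is the squared $L^2$ norm of the projection of $\Gamma_t$ on the span of $\Gamma_0,\dots,\Gamma_{t-1}$. These variables are functions of $(Z,\hat Y,W_1,\dots,W_{t-1})$. Projecting on all such functions gives $q_{t+1}\le f_t(q_t)$. Since $g_t$ is not constant, $f_t(c)<1$ for $c\in[0,1)$. As $q_1=0$, the first claim follows.

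Under Assumption 2, $g_t(a_tZ+\tau_tG,\hat Y)\to g(aZ+\tau G,\hat Y)$ in $L^2$, so $f_t\to f$ uniformly. Fix $c\in(c_*,1)$ and $c'\in(f(c),c)$. For large $t$ we have $f_t(c)\le c'$, and convexity and monotonicity give

$$
1-q_{t+1}\ge\frac{1-c'}{1-c}\,\min(1-q_t,\,1-c).
$$

Hence $q_t\le c$ eventually.

For $s<t$, the correlation $c_{st}=K_{st}/(\tau_s\tau_t)$ satisfies $|c_{st}|\le\sup_j\sqrt{q_j}<1$. The same $L^2$ convergence gives $c_{s+1,t+1}-f(c_{st})\to0$ as $\min(s,t)\to\infty$.

The iterates $f^{\circ j}$ converge to $c_*$ uniformly on compact subsets of $(-1,1)$. On $[0,1)$ this follows from monotonicity. For negative $c$, use $|f^{\circ j}(c)-f^{\circ j}(0)|\le f^{\circ j}(|c|)-f^{\circ j}(0)$. Comparing $c_{st}$ with $f^{\circ j}(c_{s-j,t-j})$ for a large fixed $j$ finishes the proof. ∎

### A.2 An exact representation

Write $\mathbf X=\mathbf z\mathbf u^{\mathsf T}+\mathbf A$, where $\mathbf A$ is a standard Gaussian map from $\mathbf u^\perp$ to $\mathbb R^n$. We condition on $(\mathbf z,\hat{\mathbf y})$ and reveal $\mathbf A$ in stages $t=0,\dots,T$.

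1. Choose $\mathbf e_t$ orthogonal to $\mathbf e_0,\dots,\mathbf e_{t-1}$, with $\|\mathbf e_t\|=1$, $\mathbf g^t\in\operatorname{span}(\mathbf e_0,\dots,\mathbf e_t)$ and $\langle\mathbf e_t,\mathbf g^t\rangle\ge0$.
2. Reveal $\mathbf A^{\mathsf T}\mathbf e_t/\sqrt n$. Write its component orthogonal to $\mathbf r_0,\dots,\mathbf r_{t-1}$ as $\chi_t\mathbf r_t$, with $\chi_t>0$ and $|\mathbf r_t|=1$. This determines $\boldsymbol\theta^{t+1}$.
3. Reveal $\mathbf A\mathbf r_t$. This determines $\mathbf y^{t+1}$.

At each step, the compression of $\mathbf A$ to the orthogonal complements of the queried vectors is conditionally standard Gaussian. Therefore $\chi_t^2$ is chi-squared with $d-1-t$ degrees of freedom. Also, $\mathbf A\mathbf r_t$ is orthogonal to $\mathbf e_k$ for $k<t$. On an enlarged probability space we may thus write

$$
\mathbf A\mathbf r_t=\boldsymbol\xi_t+\frac{\chi_t}{\sqrt n}\,\mathbf e_t-\sum_{k\le t}\langle\mathbf e_k,\boldsymbol\xi_t\rangle\,\mathbf e_k,
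$$

where $\boldsymbol\xi_t\sim\mathsf N(\mathbf 0,\mathbf I_n)$ is independent of everything revealed earlier.

Let $\mathbf Q$, $\mathbf R$ and $\boldsymbol\Xi$ have columns $\mathbf e_t$, $\mathbf r_t$ and $\boldsymbol\xi_t$. The numbers $\sqrt n\langle\mathbf e_k,\boldsymbol\xi_t\rangle$, $k\le t$, are i.i.d. standard normal. The usual operator norm bound for Gaussian matrices gives, with probability tending to one,

$$
\mathbf A\mathbf R=\boldsymbol\Xi+\mathbf Q(\sqrt\alpha\,\mathbf I+\boldsymbol\Delta),\qquad
\|\boldsymbol\Delta\|_{\rm op}=O\big(\sqrt{(T+\log n)/n}\big)=o(\omega^2).\tag{5}
$$

Write $\boldsymbol\theta^t/\sqrt n=\hat a_t\mathbf u+\mathbf Rv_t$. The vector $v_t$ is supported on coordinates $0,\dots,t-1$. Let $\nu_t\ge0$ be its coordinate $t-1$, and let $\bar v_t$ be $v_t$ with that coordinate set to zero. Define

$$
\hat\tau_t=|v_t|,\qquad\hat q_t=|\bar v_t|^2/|v_t|^2,\qquad\varepsilon_t=v_t-\sqrt\alpha\,\mathbf Q^*\mathbf g^{t-1}.
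$$

The vector $\varepsilon_t$ is the residual that we must control. Substituting (5) in the iteration gives $\mathbf y^t=\tilde{\mathbf y}^t+\mathbf Q\boldsymbol\Delta v_t$, where

$$
\tilde{\mathbf y}^t=\bar{\mathbf y}^t+\nu_t\boldsymbol\xi_{t-1},\qquad
\bar{\mathbf y}^t=\hat a_t\mathbf z+\boldsymbol\Xi\bar v_t+\sqrt\alpha\,\mathbf Q\varepsilon_t .
$$

Both $\bar{\mathbf y}^t$ and $\nu_t$ are determined before $\boldsymbol\xi_{t-1}$ is drawn. The model update reads

$$
\hat a_{t+1}=\langle\mathbf z,\mathbf g^t\rangle-C_t\hat a_t,\qquad
v_{t+1}=(\mathbf A\mathbf R)^*\mathbf g^t-C_tv_t.\tag{6}
$$

In particular, $\nu_{t+1}=\chi_t\langle\mathbf e_t,\mathbf g^t\rangle/\sqrt n$.

### A.3 Two laws of large numbers

**Lemma A.2.** *Fix $k$ and $L$. Uniformly over $w_1,\dots,w_k\in\mathbb R^{T+1}$ of norm at most $L$, the empirical law of the rows of $(\mathbf z,\hat{\mathbf y},\boldsymbol\Xi w_1,\dots,\boldsymbol\Xi w_k)$ is within $o(1)$, in 2-Wasserstein distance, of*

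$$
\operatorname{Law}(Z,\hat Y)\otimes\mathsf N\big(0,(w_i\cdot w_j)_{i,j\le k}\big).
$$

*Proof.* The rows of $(\mathbf z,\hat{\mathbf y},\boldsymbol\Xi)$ are i.i.d. Intersections of $k+2$ half-spaces have VC dimension $O(T)=o(n)$, so the joint distribution functions converge uniformly. Second moments converge uniformly because $\|\boldsymbol\Xi^*\boldsymbol\Xi-\mathbf I\|_{\rm op}=o(1)$. The population laws form a compact family, and the claim follows. ∎

The $w_j$ may thus depend on the data. We use the lemma to replace empirical averages by expectations. Our test functions have at most quadratic growth, and they involve $g_t$ only after smoothing or at arguments with a nondegenerate Gaussian part.

This replacement is uniform in $t$ and in parameters ranging over compact sets. Indeed, along a subsequence the parameters converge, and the monotone parts of the $g_t$ converge by Helly's theorem. The test functions then converge continuously outside a null set of the limiting law.

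Fix a large constant $L$. Call round $t$ *tame* if $|\hat a_t|\le L$, $|v_t|\le L$ and $\nu_t\ge1/L$. Put

$$
\psi_t=g_t^{[\nu_t^2]},\qquad\bar C_t=\langle\psi_t'(\bar{\mathbf y}^t),\mathbf 1\rangle .
$$

In tame rounds, $\psi_t$ and its first three derivatives are uniformly bounded.

**Lemma A.3.** *Uniformly over tame rounds $t\le T$:*

*(a) If $\mathbf m=\tilde{\mathbf y}^t+o(1)$, then $g_t(\mathbf m)=\mathbf g^t+o(1)$.*

*(b) $C_t=\bar C_t+o(1)$ and $\langle\boldsymbol\xi_{t-1},\mathbf g^t\rangle=\nu_t\bar C_t+o(1)$.*

*(c) The projection of $\mathbf g^t-\psi_t(\bar{\mathbf y}^t)$ on $\operatorname{span}(\mathbf e_0,\dots,\mathbf e_{t-1},\boldsymbol\xi_0,\dots,\boldsymbol\xi_{t-2})$ is $o(1)$.*

*Proof.* Condition on everything revealed before $\boldsymbol\xi_{t-1}$. This fixes tameness, and the entries of $\tilde{\mathbf y}^t$ become independent Gaussians of variance $\nu_t^2$. At any fixed accuracy, each concentration bound below fails with probability $o(1/n)$, which permits a union bound over $t$.

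(a) Fix $\iota>0$. The variation of $g_t$ on $[\tilde y_i^t-\iota,\tilde y_i^t+\iota]$ is bounded and has conditional mean $O(\iota)$. By Hoeffding's inequality, its average over $i$ is $O(\iota)+o(1)$. Only an $o(1)$ fraction of the entries of $\mathbf m-\tilde{\mathbf y}^t$ exceed $\iota$ in absolute value. Letting $\iota\to0$ gives $g_t(\mathbf m)=g_t(\tilde{\mathbf y}^t)+o(1)$. This also applies to $\mathbf m=\mathbf y^t$.

(b) The function $(g_t^{[\omega^2]})'$ is $O(\omega^{-2})$-Lipschitz and bounded by $O(\omega^{-1})$. By (5), replacing $\mathbf y^t$ by $\tilde{\mathbf y}^t$ changes $C_t$ by $o(1)$. By Hoeffding's inequality, the result is within $o(1)$ of its conditional mean

$$
\big\langle(g_t^{[\nu_t^2+\omega^2]})'(\bar{\mathbf y}^t),\mathbf 1\big\rangle=\bar C_t+o(1).
$$

Likewise, $\langle\boldsymbol\xi_{t-1},g_t(\tilde{\mathbf y}^t)\rangle$ is an average of independent sub-Gaussian variables, and its conditional mean is $\nu_t\bar C_t$.

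(c) The vector $g_t(\tilde{\mathbf y}^t)-\psi_t(\bar{\mathbf y}^t)$ has independent, centered, bounded entries. The subspace is fixed by the conditioning and has dimension at most $2T=o(n)$. Apply Hoeffding's inequality on a $\frac12$-net of its unit sphere, of size at most $5^{2T}$. ∎

Now insert Lemma A.3 and (5) in (6). Coordinate $t$ of $\varepsilon_{t+1}$ is $o(1)$ by the formula for $\nu_{t+1}$. Coordinate $t-1$ is $o(1)$ by (b). For every unit vector $w$ supported on $\{0,\dots,t-2\}$, parts (b) and (c) give

$$
w\cdot\varepsilon_{t+1}=\langle\boldsymbol\Xi w,\psi_t(\bar{\mathbf y}^t)\rangle-(w\cdot\bar v_t)\,\langle\psi_t'(\bar{\mathbf y}^t),\mathbf 1\rangle+o(1).\tag{7}
$$

### A.4 A bounded number of rounds

Suppose that $t$ is tame and that $\varepsilon_t$ and $\varepsilon_{t+1}$ are $o(1)$. Lemma A.3(a) gives

$$
\mathbf g^t=g_t(\hat a_t\mathbf z+\boldsymbol\Xi v_t)+o(1).\tag{8}
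$$

By Lemma A.2, Lemma A.3(b) and (6),

$$
(\hat a_{t+1},\hat\tau_{t+1})=\Psi_{g_t}(\hat a_t,\hat\tau_t)+o(1).\tag{9}
$$

If $s$ is another such round, or $s=0$, then

$$
v_{s+1}\cdot v_{t+1}=\alpha\langle\mathbf g^s,\mathbf g^t\rangle+o(1).\tag{10}
$$

By (8) and Lemma A.2, these inner products obey the recursion (1) up to $o(1)$.

We claim that for fixed $s\le t$ we have $\varepsilon_t=o(1)$, $\hat a_t\to a_t$ and $v_s\cdot v_t\to K_{st}$. The case $t=1$ is the law of large numbers. Suppose the claim holds up to $t$. By Lemma A.1, the matrix $(K_{ij})_{i,j\le t}$ is nonsingular, so $v_1,\dots,v_t$ converge to the rows of its Cholesky factor. Thus $\hat q_t\to q_t$, and $t$ is tame for a suitable $L$.

Since $\bar{\mathbf y}^t=\hat a_t\mathbf z+\boldsymbol\Xi\bar v_t+o(1)$, Lemma A.2 and Stein's lemma show that (7) is $o(1)$. Hence $\varepsilon_{t+1}=o(1)$, and (9) and (10) complete the induction. This proves the theorem for bounded $T$.

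Applying Gram–Schmidt to (8) gives one more fact.

**(F)** For fixed $k$, the vector $\mathbf e_k$ is within $o(1)$ of a fixed, bounded, almost everywhere continuous function, applied entrywise to $(\mathbf z,\hat{\mathbf y},\boldsymbol\xi_0,\dots,\boldsymbol\xi_{k-1})$.

### A.5 Propagation of the residual

Write $v_{\ge k}$ for the restriction of a vector $v$ to coordinates $k$ and above, and set $D_{t,k}=|(\varepsilon_t)_{\ge k}|$. Call round $t$ *$(\delta,r)$-regular* if

$$
\max\big\{|\varepsilon_t|,\ |\hat a_t-a|,\ |\hat\tau_t-\tau|,\ |\hat q_t-c_*|,\ |(\bar v_t)_{\ge r}|\big\}\le\delta .
$$

For small $\delta$, regular rounds are tame, because $\nu_t^2=\hat\tau_t^2(1-\hat q_t)$ and $c_*<1$.

**Lemma A.4.** *(a) There is a constant $L'$ such that, for each fixed $k$ and uniformly over tame rounds,*

$$
D_{t+1,k}\le L'D_{t,k+1}+o(1).
$$

*(b) There are $\kappa<1$, $\delta>0$ and $t_1$ such that, for each fixed $r$ and uniformly over $(\delta,r)$-regular rounds $t\ge t_1$,*

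$$
D_{t+1,r}\le\kappa D_{t,r}+o(1).
$$

*Proof.* (a) It suffices to bound (7) for unit vectors $w$ supported on $\{k,\dots,t-2\}$. Split

$$
\bar{\mathbf y}^t=\mathbf m+\boldsymbol\zeta,\qquad\boldsymbol\zeta=\sqrt\alpha\,\mathbf Q(\varepsilon_t)_{\ge k+1},\qquad\|\boldsymbol\zeta\|=\sqrt\alpha\,D_{t,k+1}.
$$

By (F), up to $o(1)$, the vector $\mathbf m$ equals $\boldsymbol\Xi\bar v_t$ plus a function of $(\mathbf z,\hat{\mathbf y},\boldsymbol\xi_0,\dots,\boldsymbol\xi_{k-1})$ from a bounded finite-dimensional family.

Apply Lemma A.2 to $w$, $\bar v_t$ and the first $k$ coordinate vectors. Under the population law, $\boldsymbol\Xi w$ is independent of the arguments of that function, and it has covariance $w\cdot\bar v_t$ with $\boldsymbol\Xi\bar v_t$. Stein's lemma gives

$$
\langle\boldsymbol\Xi w,\psi_t(\mathbf m)\rangle=(w\cdot\bar v_t)\langle\psi_t'(\mathbf m),\mathbf 1\rangle+o(1).
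$$

Subtract this from (7). By the mean value theorem, $\psi_t(\mathbf m+\boldsymbol\zeta)-\psi_t(\mathbf m)=\psi_t'(\mathbf m^\circ)\odot\boldsymbol\zeta$. Here $\odot$ is the entrywise product, and $\mathbf m^\circ$ lies entrywise between $\mathbf m$ and $\mathbf m+\boldsymbol\zeta$. The Cauchy–Schwarz inequality yields

$$
|w\cdot\varepsilon_{t+1}|\le\sqrt\alpha\,\Big(\|\psi_t'(\mathbf m^\circ)\odot\boldsymbol\Xi w\|+|w\cdot\bar v_t|\sup|\psi_t''|\Big)D_{t,k+1}+o(1).\tag{11}
$$

The bracket is bounded in tame rounds, which proves (a).

(b) Take $k=r$. Regularity gives

$$
|w\cdot\bar v_t|\le\delta,\qquad\|\mathbf m^\circ-\hat a_t\mathbf z-\boldsymbol\Xi\bar v_t\|\le2\sqrt\alpha\,\delta .
$$

The function $(\psi_t')^2$ is bounded and Lipschitz. Separating the entries of $\boldsymbol\Xi w$ that exceed a level $B$ in absolute value, and using Lemma A.2, we obtain

$$
\|\psi_t'(\mathbf m^\circ)\odot\boldsymbol\Xi w\|^2\le\mathbb E\big[\psi_t'(\hat a_tZ+V)^2G^2\big]+O\big(B^2\delta+\mathbb E[G^2;|G|>B]\big)+o(1).
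$$

Here $(V,G)$ is a centered Gaussian pair, independent of $(Z,\hat Y)$, with $\operatorname{Var}V=\hat q_t\hat\tau_t^2$ and $|\mathbb E[VG]|\le\delta$. The implied constant does not depend on $r$.

Put $s_*=(1-c_*)\tau^2$. As $\delta\to0$ and $t\to\infty$, the first expectation tends, uniformly over the allowed parameters, to

$$
\mathbb E\big[(g^{[s_*]})'(aZ+\sqrt{c_*}\,\tau G,\hat Y)^2\big]=f'(c_*)/\alpha .
$$

This identity follows by differentiating the Hermite series of (2), whose denominator is $\tau^2/\alpha$.

Choose $\kappa\in(\sqrt{f'(c_*)},1)$, then $B$ large, and then $\delta$ small and $t_1$ large. The coefficient in (11) is then at most $\kappa$, and $D_{t,r+1}\le D_{t,r}$. ∎

### A.6 Completion of the proof

Take $\delta$ from Lemma A.4(b). Decrease it so that $c_*+\delta<1$, $\delta<\tau$, and the closed $\delta$-box around $(a,\tau)$ lies in the neighborhood from Assumption 2. Fix $\delta'>0$ sufficiently small in terms of $\delta$ and $\tau$.

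By Lemma A.1, we can choose $r$, and then $t_0>\max(r,t_1)$, so that for all $t\ge t_0$,

$$
|a_t-a|+|\tau_t-\tau|<\delta',\qquad q_t<c_*+\delta',\qquad
\mathbb E\Big(W_t-\frac1r\sum_{j=1}^rW_j\Big)^2<(1-c_*)\tau^2+\delta'.\tag{12}
$$

We also require $\sup_{t\ge t_0}f_t(c_*+\delta')<c_*+\delta'$. By Section A.4, we may assume $T>t_0$.

Let $N$ be the first round in $[t_0,T]$ that is not $(\delta,r)$-regular, or $N=T$ if there is none. For a suitable $L$, all rounds before $N$ are tame with probability tending to one. We show that round $N$ is also regular with probability tending to one.

**Step 1: the residual vanishes.** Section A.4 gives $\varepsilon_t=o(1)$ for $t\le t_0$. Summing the geometric series in Lemma A.4(b) gives $\max_{t\le N}D_{t,r}=o(1)$. Applying Lemma A.4(a) with $k=r-1,\dots,0$ gives $\max_{t\le N}|\varepsilon_t|=o(1)$. Thus (8)–(10) hold uniformly for $s,t<N$.

**Step 2: the scalar recursion is followed.** The maps $\Psi_{g_t}$ converge to the continuous map $\Psi_g$, locally uniformly on $\{\tau>0\}$. Given $\iota>0$, choose $j$ so that $\Psi_g^{\circ j}$ maps the $\delta$-box to within $\iota$ of $(a,\tau)$.

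Iterating (9) $j$ times places $(\hat a_t,\hat\tau_t)$ within $2\iota+o(1)$ of $(a,\tau)$, for all $t\le N$ beyond a fixed round. Section A.4 covers the earlier rounds. Since $\iota$ is arbitrary, $(\hat a_t,\hat\tau_t)=(a_t,\tau_t)+o(1)$ uniformly for $t\le N$.

**Step 3: fresh noise persists.** For $t<N$, Step 1 shows that $\bar v_{t+1}/\sqrt\alpha$ lists the inner products of $\mathbf g^t$ with $\mathbf e_0,\dots,\mathbf e_{t-1}$, up to $o(1)$. By Lemma A.3(c), Bessel's inequality, Lemma A.2 and Step 2,

$$
|\bar v_{t+1}|^2\le\alpha\|\psi_t(\bar{\mathbf y}^t)\|^2+o(1)=\tau_{t+1}^2f_t(\hat q_t)+o(1).
$$

So $\hat q_{t+1}\le f_t(\hat q_t)+o(1)$. Since $\hat q_{t_0}\to q_{t_0}$, the choice of $t_0$ and induction give $\hat q_t\le c_*+\delta'$ for all $t_0\le t\le N$, with probability tending to one.

**Step 4: the rest of the model lies in early directions.** For each fixed $j$, induction on $j$ using (8), (10) and Step 2 gives

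$$
\max_{t\le N}|v_t\cdot v_j-K_{tj}|=o(1).\tag{13}
$$

The vectors $v_1,\dots,v_r$ vanish on coordinates $r$ and above. By (12) and (13), for $t_0\le t\le N$,

$$
|(\bar v_t)_{\ge r}|^2+\hat\tau_t^2(1-\hat q_t)=|(v_t)_{\ge r}|^2\le\Big|v_t-\frac1r\sum_{j=1}^rv_j\Big|^2\le(1-c_*)\tau^2+\delta'+o(1).
$$

With Steps 2 and 3, this shows that $|(\bar v_t)_{\ge r}|^2$ and $|\hat q_t-c_*|$ are both $O(\delta')+o(1)$.

Steps 1, 2 and 4 show that round $N$ is regular, and hence $N=T$, with probability tending to one.

It remains to treat pairs $s<t\le T$ with $s$ large. The correlations $v_s\cdot v_t/(\hat\tau_s\hat\tau_t)$ are at most $\sqrt{c_*+\delta}<1$ in absolute value. By (8) and (10), they obey the same recursion as $c_{st}$ up to $o(1)$. The argument of Lemma A.1 places them within any prescribed distance of $c_*$ once $s$ exceeds a fixed round. Smaller $s$ are covered by (13). Hence $\max_{s,t\le T}|v_s\cdot v_t-K_{st}|=o(1)$. Together with Step 2 and (10), this proves (3). ∎

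## B Proof of Theorem 4.1

**Lemma B.1.** *For all $x>0$ and $\lambda\ge0$, we have $\mathbb EM^2\le\frac\pi2(\mathbb E|M|)^2$.*

*Proof.* Summing over $Y$ and $\hat Y$ shows that $S$ has density

$$
p_S(s)\propto e^{-s^2/(2x^2)}\cosh(s)\cosh(\lambda s/x^2).
$$

The function $w\mapsto\log\cosh\sqrt w$ is concave, so $\log p_S(s)$ is concave in $s^2$. Let $p_0$ be the centered Gaussian density with the same variance. Then $\{p_S\ge p_0\}=\{s:s^2\in I\}$ for an interval $I$.

We use the crossing argument of [15]. There is an affine function $\ell$ such that $\sqrt w-\ell(w)$ is nonnegative on $I$ and nonpositive elsewhere on $[0,\infty)$. Hence $\int(|s|-\ell(s^2))(p_S-p_0)\,\mathrm ds\ge0$. The two densities have equal mass and variance, so $(\mathbb E|S|)^2\ge\frac2\pi\mathbb ES^2$.

Next choose $k$ with $\mathbb E\tanh|S|=k\,\mathbb E|S|$. On $(0,\infty)$, the function $\tanh s-ks$ changes sign once, from positive to negative, at some $s_0$. The function $J(s)=\tanh s+ks$ is increasing. Therefore

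$$
\mathbb EM^2-k^2\mathbb ES^2=\mathbb E\big[(\tanh|S|-k|S|)(J(|S|)-J(s_0))\big]\le0 .
$$

It follows that $\mathbb EM^2\le\frac\pi2k^2(\mathbb E|S|)^2=\frac\pi2(\mathbb E|M|)^2$. ∎

Let $M_0=\mathbb E[Y\mid xY+G]$, so that $\mathbb E|M_0|=b$. Given $M_0$, we have $M=(M_0\pm\rho)/(1\pm\rho M_0)$ with probabilities $(1\pm\rho M_0)/2$. Consequently,

$$
\mathbb E|M|=\mathbb E\max(|M_0|,\rho),\qquad
\mathbb EM^2=1-\mathbb E\,\frac{(1-\rho^2)(1-M_0^2)}{1-\rho^2M_0^2}\le\rho^2+\mathbb EM_0^2 .\tag{14}
$$

**Part (i).** For FT and CT, $\Psi_g$ depends on $(a,\tau)$ only through $\eta=a/\tau$. The function $b$ is bounded, increasing and strictly concave in $\eta\ge0$. Also,

$$
\frac{\rho+b}{\sqrt{1+\rho b}}=\frac1\rho\Big(\sqrt{1+\rho b}-\frac{1-\rho^2}{\sqrt{1+\rho b}}\Big)
$$

is increasing and concave in $b$. Both maps $H$ are therefore bounded, increasing and strictly concave on $[0,\infty)$. From $\eta_1>0$, their iterates converge to the largest fixed point, where the slope is below one if that point is positive.

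For CT the fixed point is positive. For FT we have $H'(0)=\sqrt{2\Lambda/\pi}$, so it is positive exactly when $\Lambda>\pi/2$. Otherwise $|H_{\rm FT}(\eta)|<|\eta|$ for $\eta\ne0$, so zero attracts a neighborhood uniformly.

For MAP, put

$$
A(x)=\mathbb E|M|=\max_k\big\{2(1-p)\Phi(x+k)+2p\,\Phi(x-k)-1\big\}.
$$

The maximizer is $k=\lambda/x$. Differentiating gives $A'(x)=2\varphi(x)e^{-\lambda^2/(2x^2)}/\cosh\lambda$, and so

$$
0<xA'(x)\le2x\varphi(x)<b\le A(x).
$$

Since also $0<\eta\,\mathrm dx/\mathrm d\eta\le x$, we get $0<\eta H'_{\rm MAP}(\eta)<H_{\rm MAP}(\eta)$ for $\eta>0$. The map is bounded and $H_{\rm MAP}(0)=\eta_1$. Thus $\eta_t^{\rm MAP}$ increases to the unique fixed point, where the slope lies in $(0,1)$. The MAP thresholds converge with it.

Under the limiting aggregator, $\tau=\sqrt\alpha$ after one step. The resulting smooth map of $\eta$ lies below $H_{\rm MAP}$ and touches it at the fixed point, so it has the same slope there. This proves stability. Finally, all three limiting aggregators have a jump.

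**Part (ii).** For a binary aggregator, (4) gives $|\eta_{t+1}|\le H_{\rm MAP}(|\eta_t|)$. Monotonicity and induction give $|\eta_t|\le\eta_t^{\rm MAP}$.

The map $H_{\rm opt}$ is continuous, bounded and non-decreasing [1, Proposition 3.3], and $H_{\rm opt}(0)=\eta_1$. Hence $\eta_t^{\rm opt}$ increases to a fixed point. For $\eta>0$ the variable $|M|$ is not constant, so $H_{\rm MAP}(\eta)<H_{\rm opt}(\eta)$. Induction gives $\eta^{\rm MAP}_\infty\le\eta^{\rm opt}_\infty$, and the two maps cannot share a positive fixed point.

**Part (iii).** Each map $H$ is proportional to $\alpha^{-1/2}$. Lemma B.1 therefore says that $H_{\rm MAP}$ at $2\alpha/\pi$ dominates $H_{\rm opt}$ at $\alpha$.

For CT, note that $(\rho+b)^2\ge(1+\rho b)(\rho^2+b^2)$, because $\rho^2+b^2\le2$. By (14) and Lemma B.1 with $\lambda=0$,

$$
\mathbb EM^2\le\rho^2+\frac\pi2b^2\le\pi\,\frac{(\rho+b)^2}{2(1+\rho b)} .
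$$

So $H_{\rm CT}$ at $\alpha/\pi$ also dominates $H_{\rm opt}$ at $\alpha$. Both claims hold for $t=1$, and they follow by induction from the monotonicity of $H_{\rm opt}$.

**Part (iv).** Comparison with the best linear estimator gives $\mathbb EM^2\ge x^2/(1+x^2)$. The optimal scheme thus satisfies

$$
\eta_{t+1}^2\ge\frac{\Lambda\eta_t^2}{1+(1+\gamma^2)\eta_t^2}.
$$

Passing to its positive limit gives the first bound.

By (14), $\mathbb E|M|\le\rho+b$, and $b\le\sqrt{2/\pi}\,\gamma\eta$. Hence

$$
H_{\rm MAP}(\eta)\le\eta_1+\sqrt{2\Lambda/\pi}\,\eta,\qquad H_{\rm CT}(\eta)\le\eta_1+\sqrt{\Lambda/\pi}\,\eta .
$$

Summing the geometric series gives the other two bounds. ∎

## C Proof of Proposition 4.2

Since $a=\gamma\,\mathbb E[Yg(aZ+\tau G,\hat Y)]>0$, the conditional mean of $g$ given $(Z,\hat Y)$ is not zero. So $f(0)>0$ and $c_*\in(0,1)$, which gives $\bar\eta>\eta_\infty$.

The weak upper bound follows the argument of [13]. Let $U_t$ be the maximum over nonzero weights $w$ of

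$$
\sum_{s\le t}w_sa_s\Big/\Big(\mathbb E\big(\textstyle\sum_{s\le t}w_sW_s\big)^2\Big)^{1/2}.
$$

The observations $(a_sZ+W_s)_{s\le t}$ have a sufficient statistic for $Z$ distributed as $U_tZ+G$. Every linear combination of $\Gamma_0,\dots,\Gamma_t$ is a function of these observations and $\hat Y$. The Cauchy–Schwarz inequality, applied as in (4), gives $U_{t+1}\le H_{\rm opt}(U_t)$. Hence $U_t\le\eta_t^{\rm opt}$. Taking equal weights and $t\to\infty$ gives $\bar\eta\le\eta_\infty^{\rm opt}$.

To exclude equality, put $\bar\Gamma=g^{[s_*]}(aZ+\sqrt{c_*}\,\tau G,\hat Y)$ with $s_*=(1-c_*)\tau^2$. Then

$$
a=\gamma\,\mathbb E[Y\bar\Gamma],\qquad c_*\tau^2=f(c_*)\tau^2=\alpha\,\mathbb E\bar\Gamma^2 .
$$

So $\bar\eta$ is a fixed point of (4) for the aggregator $g^{[s_*]}$. If it were also a fixed point of $H_{\rm opt}$, equality would hold in the Cauchy–Schwarz inequality. Then $g^{[s_*]}(\cdot,1)$ would be a nonzero multiple of the hyperbolic tangent of a non-constant affine function. This is impossible, because the Gaussian smoothing of a bounded function is entire and $\tanh$ has poles.

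For full retraining, strict concavity of $H_{\rm FT}$ gives $\eta_\infty\to0$ as $\Lambda\downarrow\pi/2$. Then $f(c)\to\frac2\pi\arcsin c<c$ for every $c\in(0,1)$, so $c_*\to0$. Moreover,

$$
f(0)=\mathbb E(2\Phi(\eta_\infty Z)-1)^2\sim\frac2\pi(1+\gamma^2)\eta_\infty^2,\qquad
f'(0)=4\,\mathbb E\varphi(\eta_\infty Z)^2\to\frac2\pi .
$$

As $f$ is a generating function, $c_*=f(0)+f'(0)c_*+O(c_*^2)$ with an absolute constant. Solving for $\eta_\infty^2/c_*$ gives the stated limit. ∎

## D Proof of Proposition 5.1

Let $\hat h=p+(1-2p)h$ and $k_\pm(z)=\mathbb E\,g_t(a_tz+\tau_tG,\pm1)$. Then $k_\pm'(z)=\frac{a_t}{\tau_t}\mathbb E[G\,g_t(a_tz+\tau_tG,\pm1)]$. The definition of $\Psi$ and integration by parts give

$$
a_{t+1}=-\int\big[(\varphi k_+)'\hat h+(\varphi k_-)'(1-\hat h)\big]\,\mathrm dz=\int\varphi\,(k_+-k_-)\,\mathrm d\hat h .
$$

The same formula gives $a_1=2\int\varphi\,\mathrm d\hat h$. For a binary scheme, $|k_+-k_-|\le2$ and $\tau_t=\sqrt\alpha$. Since $\mathrm d\hat h\ge0$, we get $|\eta_t|\le\eta_1$.

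For the sign link, $\mathrm d\hat h$ is a point mass of weight $1-2p$ at zero, which gives the value of $\eta_1$. For the stated scheme,

$$
a_{t+1}=2(1-2p)\varphi(0)\,\mathbb P(|G|\le1)\ge\frac{1-2p}2,\qquad
\tau_{t+1}^2=\alpha\,\mathbb P(|\eta_tZ+G|\le1)\le\frac{\alpha}{\eta_t}.
$$

Thus $\eta_{t+1}^2\ge(1-2p)^2\eta_t/(4\alpha)$. Iterating from $\eta_1>0$ proves the claim. ∎
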